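# IDENTIFYING AND ESTIMATING AFFINELY INDEPENDENT CENTERS OF SYMMETRY IN A MIXTURE

Claude

*Autonomous unpublished manuscript*

A symmetric distribution on $\mathbb R^p$ is contaminated by $m$ symmetric clusters. The $m+1$ shapes are unknown and unrelated, their characteristic functions have no zeros, and their centers are affinely independent. The pairs of center configurations that can produce the same mixture are classified completely, without separation or genericity assumptions: they differ by a triangular shear with even coefficients. Thus the mixture determines $m$, the lattice through the centers, and the centers up to finitely many choices. For known $m$, under a fractional moment condition and a mild lower bound on the characteristic functions, the lattice is estimated at rate $\sqrt n$. The estimator is efficient for positive densities with finite Fisher information. Rounding to the estimated lattice removes any asymptotic bias smaller than half its spacing. For $p+2$ or more such densities, the information is zero at almost every configuration of centers.

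*AMS subject classifications.* Primary 62G05; secondary 62F35, 62H30.

*Key words and phrases.* Asymmetric contamination, center of symmetry, identifiability, influence curve, semiparametric mixture.

**1. Introduction.** Suppose that $X_1,\dots,X_n$ are independent observations in $\mathbb R^p$ from

$$F=\sum_{j=0}^m w_jG_j(\cdot-\theta_j),\tag{1.1}$$

where the weights $w_j$ are positive and each $G_j$ is invariant under $x\mapsto-x$. The weights, centers and shapes are all unknown. With $\varepsilon=1-w_0$, this is the model $(1-\varepsilon)G+\varepsilon H$ of Kim (1992) when the contamination consists of symmetric clusters. Every distribution in Kim's bias tables has this form. The metrically trimmed mean often reduces the bias in estimating $\theta_0$. We ask when the bias can be removed altogether, with several clusters and in any dimension.

Earlier results on mixtures of symmetric distributions restrict the shapes. Bordes, Mottelet and Vandekerkhove (2006), Hunter, Wang and Hettmansperger (2007) and Butucea and Vandekerkhove (2014) treat two or three components on the line with a common shape. Hohmann and Holzmann (2013) and Ma and Yao (2015) allow two different shapes, one of which is parametric. Xiang, Yao and Yang (2019) give a survey. In several dimensions, Hall and Zhou (2003) and Allman, Matias and Rhodes (2009) assume independent coordinates within each component. None of these assumptions is made here.

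Section 2 defines the lattice of the centers and its shears. Section 3 proves a theorem on systems of sine inequalities. From it Section 4 derives the main result, a complete description of the ambiguity in affinely independent centers when the characteristic functions have no zeros. The description is elementary for two components, and its substance lies in the case $m\ge2$.

Section 5 constructs an estimator and derives its influence curve and asymptotic normality under regularity conditions. Section 6 shows that it is efficient, and that $p+1$ is the largest number of components for which such a theory can hold at generic centers. Section 7 returns to Kim's examples.

**2. Definition of the lattice of centers.** Let $g_j$ be the characteristic function of $G_j$, which is real. We call the representation (1.1) *positive* if no $g_j$ has a zero, so that all $g_j>0$. This covers all symmetric infinitely divisible laws and all mixtures of centered normal laws. We call it *simplicial* if it is positive and $\theta_0,\dots,\theta_m$ are affinely independent. Almost every configuration of at most $p+1$ centers is affinely independent.

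For an affine function $\ell$ with gradient $t$, symmetry gives

$$E\sin\ell(X_1)=\sum_{j=0}^m w_jg_j(t)\sin\ell(\theta_j).\tag{2.1}$$

The use of this imaginary part of the Fourier transform follows Butucea and Vandekerkhove (2014). In their model the common factor $g$ can be divided out. Here we know only the signs of the coefficients.

For an affinely independent configuration $\theta=(\theta_0,\dots,\theta_m)$, let $L(\theta)$ be the group generated by the differences $\theta_j-\theta_k$, and put

$$\Lambda(\theta)=\theta_0+L(\theta).$$

We call $\Lambda(\theta)$ the *lattice of the centers*. Its *spacing* $\lambda$ is the smallest distance between two of its points.

A configuration $\eta=(\eta_0,\dots,\eta_m)$ is a *shear* of $\theta$ if, after each has been suitably renumbered,

$$\eta_j-\theta_j\in 2L(\theta_0,\dots,\theta_{j-1}),\qquad j=0,\dots,m.\tag{2.2}$$

The group on the right is $\{0\}$ for $j\le1$. A shear has the same lattice as $\theta$, and for $m=1$ it has the same points.

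As an example, let $\Phi_a=N(a,I)$ and let $e_1,e_2$ be the unit vectors of the plane. Then

$$3\Phi_0+[3\Phi_{e_1}+\Phi_{-e_2}+\Phi_{2e_1+e_2}]+\Phi_{e_2}
=[3\Phi_0+\Phi_{e_2}+\Phi_{-e_2}]+3\Phi_{e_1}+\Phi_{2e_1+e_2}.$$

After division by 9, both sides are simplicial representations. Their centers are $(0,e_1,e_2)$ and its shear $(0,e_1,e_2+2e_1)$. We will show that shears are the only ambiguity.

**3. Systems of sine inequalities.** We use the matroid partition theorem [Edmonds and Fulkerson (1965)]. Suppose two matroids on a finite set $Y$ have rank functions $\rho_1$ and $\rho_2$. Then $Y$ splits into a set independent in the first and a set independent in the second if and only if $|Y'|\le\rho_1(Y')+\rho_2(Y')$ for all $Y'\subset Y$. We also recall that a closed subgroup of a Euclidean space is the direct sum of a subspace and a lattice in a complementary subspace.

In the following lemma, one basis corrects the parities left by another. This device is borrowed from Jaeger's (1979) construction of flows from two disjoint spanning trees.

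LEMMA 3.1. *Let the finite family $(v_e)_{e\in X}$ contain two disjoint subfamilies that each span the Euclidean space $V$. Let $B$ be a closed subgroup of $V$ containing all $v_e$. Then there is a countable set $D\subset B$ such that*

$$V=\Big\{\sum_e y_ev_e:\ y\in[0,1]^X\Big\}+2D.$$

PROOF. We use induction on $\dim V$, the case $\dim V=0$ being trivial. Discard zero vectors. For $Y\subset X$, let $\rho(Y)$ be the real rank of its vectors and $\rho_2(Y)$ their rank in the $\mathbb F_2$-space $B/2B$. This space has dimension at most $\dim V$, so $|X|\ge\rho(X)+\rho_2(X)$.

Take a minimal nonempty $Y$ with $|Y|\ge\rho(Y)+\rho_2(Y)$. By minimality, equality holds and the partition theorem applies. Hence $Y$ is the disjoint union of a real basis $P$ of $Y$ and a basis $Z$ of $Y$ modulo $2B$.

Let $V_1$ be the real span of $Y$. Expand any vector of $V_1$ in $P$ and split its coefficients into integer and fractional parts. The integer combination is congruent modulo $2B$ to a sum of distinct vectors from $Z$. There are only countably many integer combinations, so the assertion holds for $V_1$ with the vectors of $Y$ alone.

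The image of $B$ in $V/V_1$ is closed, because $V_1$ is spanned by elements of $B$. The images of the vectors in $X\setminus Y$ contain two disjoint spanning families. Apply the induction hypothesis to them, lift the countable set to $B$, and represent the remainder in $V_1$ as above. □

PROPOSITION 3.2. *Let $(\gamma_e)_{e\in E}$ be a finite family of real linear forms of rank $r$. Suppose that*

$$\sin\pi\gamma_e(x)\ge0\ \text{ for all }e\quad\Longrightarrow\quad\gamma_e(x)\in\mathbb Z\ \text{ for all }e.\tag{3.1}$$

*Then $|E|\ge2r$. If $|E|=2r$, the forms can be listed as $\gamma_1,\gamma_1',\dots,\gamma_r,\gamma_r'$ so that*

$$\gamma_j+\gamma_j'\in2\mathbb Z\gamma_1+\dots+2\mathbb Z\gamma_{j-1},\qquad j=1,\dots,r.\tag{3.2}$$

PROOF. (i) Counting and rationality. Let $W\subset\mathbb R^E$ be the $r$-dimensional space of vectors $(\gamma_e(x))_e$. Let $v_e$ be the image of the $e$th unit vector in $\mathbb R^E/W$. For $X\subset E$, let $B_X$ be the group generated by $(v_e)_{e\in X}$ and $\rho(X)$ the real rank of this family. Condition (3.1) says that

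$$y\in[0,1]^E,\quad\sum_ey_ev_e\in2B_E\quad\Longrightarrow\quad y\in\{0,1\}^E.\tag{3.3}$$

Suppose that $X$ consists of two disjoint bases of its span, together with at most one further index $a$. We claim that there is no further index and that $B_X$ is discrete.

Let $B$ be the closure of $B_X$, and $V_0$ the largest subspace in $B$. Put $y_e=0$ outside $X$, and $y_a=1/2$ if $a$ is present. By Lemma 3.1, the other coordinates can be chosen in $[0,1]$ so as to write any given $u\in V_0$ as

$$u=\sum_ey_ev_e+2d,\qquad d\in D,$$

where $D\subset B$ is a fixed countable set. Let $J=\{e:0<y_e<1\}$, and let $V_J$ be the span of $(v_e)_{e\in J}$. The vectors $u$ for which $V_J\not\supset V_0$ lie in countably many translates of proper subspaces of $V_0$. We may therefore choose $u$ so that $V_J\supset V_0$.

Now $\sum y_ev_e\in2B$, and there are points of $2B_X$ that differ from this sum by arbitrarily small vectors of $V_0$. A small change in the coordinates indexed by $J$ thus puts the sum in $2B_X$. By (3.3), $J$ is empty. Hence $a$ is absent and $V_0=\{0\}$, as claimed.

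It follows that $|X|\le2\rho(X)$ for every $X$. Indeed, by the partition theorem, a minimal counterexample would consist of two bases of its span and one further index. Taking $X=E$ gives $|E|\le2(|E|-r)$, that is, $|E|\ge2r$.

From now on let $|E|=2r$. The partition theorem splits $E$ into two bases, so $B_E$ is a lattice of rank $r$. Consequently $\Gamma=W\cap\mathbb Z^E$ has rank $r$, and so has $\Gamma^\perp=W^\perp\cap\mathbb Z^E$.

(ii) Reduction modulo 2. Let $C\subset\mathbb F_2^E$ be the reduction of $\Gamma$. It has dimension $r$, and $C^\perp$ is the reduction of $\Gamma^\perp$. We identify binary vectors with subsets of $E$.

Let $y\in W$, and suppose that $J(y)=\{e:y_e\notin\mathbb Z\}$ is nonempty. Adding $k\in\Gamma$ to $y$ multiplies $\sin\pi y_e$ by $(-1)^{k_e}$. By (3.1), the set of indices with negative sine is not the restriction to $J(y)$ of a member of $C$. Therefore

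$$\text{there is }T\in C^\perp\text{ with }T\subset J(y)\text{ and }\prod_{e\in T}\sin\pi y_e<0.\tag{3.4}$$

Call $Y\subset E$ a *base* if $C$ projects bijectively onto $\mathbb F_2^Y$. A base contains no nonempty member of $C^\perp$. Put $Z=E\setminus Y$. By (3.4), any $y\in W$ that is integral on $Z$ is integral everywhere. If $y$ vanishes on $Z$, this applies to all its real multiples, so $y=0$. Hence $\Gamma$ projects bijectively onto $\mathbb Z^Z$. In particular, the complement of every base is a base.

The bases of $C^\perp$ are the complements of the bases of $C$, so the two spaces have the same bases. A binary space is generated by its minimal nonempty members, and these are the minimal sets that meet every base. Thus $C=C^\perp$. In particular, any two members of $C$ meet in an even number of points.

For complementary bases $Z$ and $Y$ there is now an integer matrix $U$ such that, with the coordinates in $Z$ written first,

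$$\Gamma=\{(k,Uk):k\in\mathbb Z^Z\},\qquad\Gamma^\perp=\{(-U^{\mathsf T}k,k):k\in\mathbb Z^Y\}.\tag{3.5}$$

A vector of $\Gamma$ or $\Gamma^\perp$ is *fundamental* for a base, at an index $j$, if its restriction to that base is the $j$th unit vector.

Let $y^j\in\Gamma$ be fundamental for $Z$ at $j$, and let $T_j$ be the set of its odd coordinates. This is the only nonempty member of $C$ that avoids $Z\setminus\{j\}$. Apply (3.4) to $\tau y^j$ for $0<\tau<1$. We find that $\tau y^j_e$ is never an integer for $e\in T_j$. Taking also $\tau=1/2$, we obtain

$$y^j_e=\pm1\ \text{ for }e\in T_j,\qquad\prod_{e\in T_j}y^j_e=-1.\tag{3.6}$$

By (3.5), the odd entries of the fundamental vectors of $\Gamma^\perp$ are also $\pm1$.

(iii) Pairing. We show that no fundamental vector of $\Gamma^\perp$ has more than two odd entries. Otherwise choose such a vector $\xi$ with the largest Euclidean norm, over all bases. Say it is fundamental for $Y$ at $i$, and let $T$ be its set of odd coordinates.

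Let $\xi'\in\Gamma^\perp$ be fundamental for $Y$ at $i'\ne i$, and suppose that its set $T'$ of odd coordinates meets $T$. For $e\in T$ put $u_e=\xi'_e\xi_e$. Replacing $i$ by $e$ in $Y$ gives a base, and $\xi'-u_e\xi$ is fundamental for that base at $i'$. Its set of odd coordinates is $T'$ or $T'\triangle T$. Each of these contains $i'\notin T$ and meets $T$ in a nonempty even set, so each has more than two points. Hence $\|\xi'-u_e\xi\|\le\|\xi\|$. As $\xi$ and $\xi'$ are independent,

$$|u_e-u_f|\,\|\xi\|<\|\xi'-u_e\xi\|+\|\xi'-u_f\xi\|\le2\|\xi\|,\qquad e,f\in T.$$

Since $u_i=0$, the integers $u_e$ all lie in $\{0,1\}$ or all lie in $\{0,-1\}$.

Choose distinct $j,l\in T\setminus\{i\}$. They belong to $Z=E\setminus Y$. Put $y=\xi_jy^j$ and $y'=\xi_ly^l$. By (3.5) and the last paragraph, each pair $(y_e,y'_e)$ either has two even entries or is of one of the three types

$$\pm(1,0),\qquad\pm(0,1),\qquad\pm(1,1).$$

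Each type occurs an even number of times, since $C=C^\perp$. Let $\sigma_1,\sigma_2,\sigma_3$ be the products of the signs within the three types.

We have $y_i=y'_i=-1$. Thus $y-y'$ is, up to sign, fundamental for the base obtained from $Z$ by replacing $l$ by $i$. An overall sign does not affect the product in (3.6). Applying (3.6) to $y$, $y'$ and $y-y'$ gives

$$\sigma_1\sigma_3=\sigma_2\sigma_3=\sigma_1\sigma_2=-1,$$

which is impossible.

(iv) Triangular form. The matrix $U$ is invertible modulo 2, and by (iii) each row has at most one odd entry. So $U$ is a permutation matrix modulo 2. Hence $E$ splits into $r$ pairs $\{j,j'\}$ that generate $C$, and the bases are the sets with one index from each pair. On $W$ write

$$y_{j'}=-\sum_lN_{jl}y_l,\qquad N\equiv I\pmod 2.$$

Let $S\subset\{1,\dots,r\}$ and $j\notin S$. Take the base with primed indices in $S$ and unprimed indices elsewhere. For its fundamental vector at $j$, the number $-y_{j'}$ is the Schur complement $\det N_{S\cup\{j\}}/\det N_S$, where $N_S$ is the principal submatrix. By (3.6) this equals 1. So all principal minors of $N$ equal 1.

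Consider the directed graph of the nonzero off-diagonal entries of $N$. A shortest cycle would have no chords, so its principal minor would be 1 plus a nonzero product. The graph is therefore acyclic, and $N$ is lower triangular after renumbering. This is (3.2). □

REMARK. The last argument on principal minors is known; see Masuda and Panov (2008). The conclusion resembles the triangular form of lattice tilings by cubes due to Hajós (1942), although that theorem is not used.

**4. Identifiability.** We can now classify the representations of $F$.

PROPOSITION 4.1. *Let $F$ have a simplicial representation with centers $\theta_0,\dots,\theta_m$.*

(a) *Every positive representation of $F$ has at least $m+1$ components.*

(b) *Every simplicial representation of $F$ has exactly $m+1$ components, and its centers are a shear of $\theta$. In particular $F$ determines $\Lambda(\theta)$, and the set of centers modulo $2L(\theta)$.*

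(c) *Only finitely many configurations of centers occur in simplicial representations of $F$, and each determines its weights.*

*Conversely, if $\theta$ is any affinely independent configuration and $\eta$ is any shear of it, some distribution has simplicial representations with both $\theta$ and $\eta$.*

PROOF. (i) Necessity. Let another positive representation have centers $\eta_0,\dots,\eta_{m'}$. By (2.1), for every affine $\ell$,

$$\sin\ell(\theta_j)\ge0\ge\sin\ell(\eta_i)\ \text{ for all }i,j\quad\Longrightarrow\quad\text{all these sines vanish}.\tag{4.1}$$

On the space of affine functions consider the linear forms $\alpha_j(\ell)=\ell(\theta_j)$ and $\beta_i(\ell)=\ell(\eta_i)$. The family consisting of the $\alpha_j$ and the $-\beta_i$ satisfies (3.1) and has rank $r\ge m+1$. Proposition 3.2 gives $m+m'+2\ge2r$, which proves (a).

If $\eta$ is affinely independent, then by symmetry $m'=m$ and $r=m+1$, so (3.2) holds. The first $k$ pairs span at most $k$ dimensions. They contain at most $k$ of the independent forms $\alpha_j$ and at most $k$ of the independent forms $-\beta_i$. Hence every pair has one form of each kind.

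Number the pairs as $\{\alpha_j,-\beta_j\}$. Induction in (3.2) gives $\beta_j-\alpha_j=2\sum_{l<j}n_{jl}\alpha_l$ with integers $n_{jl}$. Evaluation at the constant function 1 gives $\sum_ln_{jl}=0$. This is (2.2), and (b) follows. Only (4.1) and affine independence were used.

(ii) Finiteness. By (2.1), $\tau^{-1}E\sin(\tau u\cdot X_1)\to u\cdot\sum w_jθ_j$ as $\tau\to0$. So $F$ determines the point $\sum w_j\theta_j$, and the weights are its barycentric coordinates.

Fix one of the finitely many numberings in (2.2), and write $\eta_i=\sum_jN_{ij}\theta_j$ with $N$ unit lower triangular and with row sums 1. The weights $w'$ belonging to $\eta$ satisfy

$$w'_j=w_j-\sum_{i>j}N_{ij}w'_i.\tag{4.2}$$

Thus $w'_j$ is determined by $\eta_{j+1},\dots,\eta_m$. Choose a ball whose complement has $F$-mass less than $w'_j/2$. It carries more than half of the $j$th component, so it meets its own reflection in $\eta_j$ and therefore contains $\eta_j$. As $\eta_j\in\Lambda(\theta)$, there are finitely many choices for it. Downward induction proves (c).

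(iii) Sufficiency. We work with finite signed combinations of the laws $\Phi_a$. Call such a combination *good at $a$* if its coefficients are nonnegative, it is symmetric about $a$, and its Fourier transform after centering at $a$ is positive. If $\sigma$ is symmetric about $a$, there is $\nu$ such that both $\nu$ and $\nu+\sigma$ are good at $a$. To obtain $\nu$, replace the coefficients of $\sigma$ by their absolute values and add a large multiple of $\Phi_a$.

Let $R_a$ be reflection in $a$. Then $R_bR_a$ is translation by $2(b-a)$, and

$$R_bR_a\nu-\nu=(R_a\nu+R_bR_a\nu)-(\nu+R_a\nu).$$

The two terms on the right are symmetric about $b$ and $a$. Let $\tau_j$ be translation by $\eta_j-\theta_j$. By (2.2) and telescoping, $\tau_j\nu-\nu$ is a sum of signed combinations symmetric about the points $\theta_l$, $l<j$.

We choose $\mu_j$ good at $\theta_j$ and $\mu'_j$ good at $\eta_j$ by downward induction. Suppose that

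$$\sum_{i>j}(\mu'_i-\mu_i)=\sum_{l\le j}\sigma_l,$$

with $\sigma_l$ symmetric about $\theta_l$, as is trivially so for $j=m$. Choose $\nu$ for $\sigma_j$ as above, and put $\mu_j=\nu+\sigma_j$ and $\mu'_j=\tau_j\nu$. The supposition then holds for $j-1$. At the end $\sum\mu_j=\sum\mu'_j$, and we normalize the total mass. □

REMARK. For $m=2$, (4.2) shows that the centers are unique whenever no weight exceeds twice another.

**5. Influence curve and asymptotic normality.** In this section (1.1) is simplicial and $m\ge1$ is known. Put $\kappa_K(t)=\exp\{-K(1+|t|)^K\}$. We use two conditions.

(C1) For some unknown $\gamma\in(0,1]$ and $K$, we have $E|X_1|^\gamma<\infty$ and $g_j\ge\kappa_K$ for all $j$.

(C2) Each $G_j$ has an almost everywhere positive density with finite Fisher information. That is, the square root of the density has a square integrable weak gradient.

The lower bound in (C1) holds for every symmetric infinitely divisible law and every mixture of centered normal laws.

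The estimator is defined in two steps. For a configuration $\eta$, let $A$ have columns $\eta_j-\eta_0$, $j\ge1$. Let $\Theta_K$ be the compact set where $|\eta|\le K$ and $\det(A^{\mathsf T}A)\ge1/K$. Put $\delta_n=n^{-1/2}\log n$. Call $\eta\in\Theta_K$ *$K$-admissible* if

$$\frac1n\sum_{i=1}^n\sin\ell(X_i)\ge\kappa_K(t)\sum_j\sin\ell(\eta_j)-\delta_n(1+|t|)\tag{5.1}$$

for every affine $\ell$, with gradient $t$, such that all $\sin\ell(\eta_j)\ge0$. Let $\hat\eta$ be a measurable choice of an admissible configuration for the smallest possible positive integer $K$.

The second step uses a growing set of moment equations, as in Newey (1988), with a regularized covariance matrix, in the spirit of Carrasco and Florens (2000). For $z=(y,q)\in\mathbb R^{m+1}\times\mathbb R^p$, let $\ell_z(\cdot;\eta)$ be the affine function that equals $\pi y_j$ at $\eta_j$ and whose gradient has the same component as $q$ orthogonal to the columns of $A$. It is linear in $z$ and smooth in $\eta$.

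Enumerate $\mathcal Z=\mathbb Z^{m+1}\times\mathbb Q^p$. Let $\mathcal Z_n$ be the longest initial segment that has at most $\log n$ members, all of norm at most $\log n$. Define

$$\Psi(x;\eta)=(\sin\ell_z(x;\eta))_{z\in\mathcal Z_n},\qquad\bar\Psi(\eta)=\frac1n\sum_i\Psi(X_i;\eta),$$

$$\hat S=\frac1n\sum_i\Psi(X_i;\hat\eta)\Psi(X_i;\hat\eta)^{\mathsf T}+\frac I{\log n}.$$

Let $\hat J$ be the matrix of coordinatewise difference quotients of $\bar\Psi$ at $\hat\eta$, with step $n^{-1/4}$. Our estimator of the lattice is $\hat\Lambda=\Lambda(\tilde\eta)$, where

$$\tilde\eta=\hat\eta-(\hat J^{\mathsf T}\hat S^{-1}\hat J)^{-1}\hat J^{\mathsf T}\hat S^{-1}\bar\Psi(\hat\eta).\tag{5.2}$$

If any step is undefined, we use a fixed lattice.

Under (C2), let $f_j$ be the density of $w_jG_j(\cdot-\theta_j)$ and $f=\sum f_j$. Wrap these densities by setting

$$\bar f_j(x)=\sum_{v\in2L(\theta)}f_j(x+v),\qquad\bar f=\sum_j\bar f_j,$$

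and define

$$\tilde s=(-\nabla\bar f_j/\bar f)_{j=0}^m,\qquad\mathcal I=E\,\tilde s(X_1)\tilde s(X_1)^{\mathsf T}.$$

PROPOSITION 5.1. *Let $\hat\theta_j$ be the point of $\hat\Lambda$ nearest to $\theta_j$. Under* (C1), *$\hat\theta-\theta=O_p(n^{-1/2})$. If* (C2) *also holds, then $\mathcal I$ is finite and nonsingular, and*

$$\sqrt n(\hat\theta-\theta)=n^{-1/2}\sum_i\mathcal I^{-1}\tilde s(X_i)+o_p(1)\to N(0,\mathcal I^{-1})\quad\text{in distribution}.\tag{5.3}$$

*Moreover, let $\tilde X$ be any estimator with $|\tilde X-\theta_0|\le b+o_p(1)$ for some $b<\lambda/2$. Under* (C1), *the point of $\hat\Lambda$ nearest to $\tilde X$ equals $\hat\theta_0$ with probability tending to one.*

PROOF. (i) Empirical characteristic function. Let $\Delta_n$ be the difference between the empirical and the true characteristic function. By (C1),

$$E|e^{it\cdot X_1}-e^{it'\cdot X_1}|\le C|t-t'|^\gamma,$$

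and each $g_j$ is Hölder continuous of order $\gamma$. With probability tending to one, $\max|X_i|\le n^{2/\gamma}$. On this event, $\Delta_n$ is approximated within $1/n$ on $\{|t|\le n\}$ by its values on a grid of polynomial size. Bernstein's inequality, applied to the points and pairs of points of the grid, gives

$$\sup_{|t|\le n}|\Delta_n(t)|=O_p\big(\sqrt{\log n/n}\big),\qquad
\sup_{\substack{|t|,|t'|\le n\\|t-t'|\le n^{-1/5}}}|\Delta_n(t)-\Delta_n(t')|=O_p(n^{-1/2-c}).\tag{5.4}$$

Here and below $c$ denotes a positive constant that may change. In particular, the event $\Omega_n$ that $|\Delta_n(t)|\le\delta_n(1+|t|)$ for all $t$ has probability tending to one.

(ii) Preliminary estimator. By (2.1) and (C1), there is $K_0$ such that $\theta$ is $K_0$-admissible on $\Omega_n$. On that event $\hat\eta\in\Theta_{K_0}$. It satisfies (5.1) with $K_0$, with the expectation in place of the average, and with $2\delta_n$ in place of $\delta_n$.

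Take any convergent sequence of configurations with this property, and pass to the limit for each fixed $z$. The limit satisfies the population inequality with no error term. Applying that inequality to $-\ell$ and using (2.1) gives (4.1). By the proof of Proposition 4.1, the limit is a shear of $\theta$. Hence, uniformly on $\Omega_n$, $\hat\eta$ approaches the finite set of shears in $\Theta_{K_0}$.

Fix such a shear $\beta$. Write $\theta=M\beta$, where $M$ is a unimodular integer matrix with row sums 1, acting on the index $j$. For $z=(y,q)\in\mathcal Z$, let $t$ be the gradient of $\ell_z(\cdot;\eta)$. Then (2.1) gives

$$E\sin\ell_z(X_1;\eta)=\sum_j(-1)^{(My)_j}w_jg_j(t)\sin\big(t\cdot(\theta-M\eta)_j\big).\tag{5.5}$$

This vanishes at $\eta=\beta$ and has derivative $-d_z^{\mathsf T}M$ there, where

$$d_z=\big((-1)^{(My)_j}w_jg_j(t)\,t\big)_{j=0}^m$$

and $t$ is now evaluated at $\beta$.

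The vectors $d_z$ span $\mathbb R^{p(m+1)}$. To see this, let $h=(h_j)\ne0$ and choose $u$ with $u\cdot h_j\ne0$ whenever $h_j\ne0$. For those $j$, fix the parities so that $(-1)^{(My)_j}$ is the sign of $u\cdot h_j$. The gradients with these parities come within a bounded distance of every point of $\mathbb R^p$. Taking one near a large multiple of $u$ gives $d_z^{\mathsf T}h>0$.

Finitely many $d_z$ therefore span. For these $z$, admissibility applied to $\pm\ell_z$ shows that (5.5) is $O(\delta_n)$ at $\hat\eta$. So on $\Omega_n$, $\hat\eta$ is within $C\delta_n$ of one of the finitely many shears. It suffices to fix $\beta$ and argue uniformly over $|\hat\eta-\beta|\le C\delta_n$.

(iii) Rate of convergence. Let $D_n$ have rows $d_z^{\mathsf T}$, $z\in\mathcal Z_n$. Write $\Psi=\Psi(X_1;\beta)$, and put

$$S_n=E\Psi\Psi^{\mathsf T}+I/\log n,\qquad\mathcal I_n=D_n^{\mathsf T}S_n^{-1}D_n.$$

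Then

$$h^{\mathsf T}\mathcal I_nh=\max_a\{2a^{\mathsf T}D_nh-E(a^{\mathsf T}\Psi)^2-|a|^2/\log n\}.\tag{5.6}$$

Thus $\mathcal I_n$ is nondecreasing and eventually positive definite.

For $z\in\mathcal Z_n$, the coefficients of $\ell_z$ are $O(\log n)$-Lipschitz in $\eta$ near $\beta$. By (5.4), (5.5) and Hölder continuity,

$$\bar\Psi(\eta)=\bar\Psi(\beta)-D_nM(\eta-\beta)+O_p\big(n^{-c}(n^{-1/2}+|\eta-\beta|)\big)$$

uniformly for $|\eta-\beta|\le2n^{-1/4}$. Hence $\hat J=-D_nM+O_p(n^{-c})$. Writing products of sines as differences of cosines gives likewise $\hat S=S_n+O_p(n^{-c})$.

The norms of $D_n$, $S_n^{-1}$ and $\mathcal I_n^{-1}$ are bounded by powers of $\log n$. Substitution in (5.2) yields

$$M\tilde\eta-\theta=\frac1n\sum_i\zeta_n(X_i)+o_p(n^{-1/2}),\qquad\zeta_n=\mathcal I_n^{-1}D_n^{\mathsf T}S_n^{-1}\Psi(\cdot;\beta).\tag{5.7}$$

The function $\zeta_n$ has mean zero and covariance at most $\mathcal I_n^{-1}$, so (5.7) is $O_p(n^{-1/2})$. The points of $M\tilde\eta$ generate $\hat\Lambda$, whose spacing thus tends to $\lambda$. Hence $\hat\theta=M\tilde\eta$ with probability tending to one. This proves the rate, and the assertion about $\tilde X$ follows from the triangle inequality.

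(iv) Influence curve. Assume (C2). Let $\mathcal O$ be the subspace of $L^2(F)$ of functions that are odd about every $\theta_j$. Its members are periodic under $2L(\theta)$. It contains $\sin\ell_z(\cdot;\beta)$ for $z\in\mathcal Z$.

These sines span a dense subspace of $\mathcal O$. Indeed, the image $\bar F$ of $F$ on $\mathbb R^p/2L(\theta)$ is symmetric about $\theta_0$, so every $\psi\in\mathcal O$ is orthogonal to the corresponding cosines. If $\psi$ is also orthogonal to the sines, then the Fourier transform of $\psi\,d\bar F$ vanishes on a dense set of characters. Hence $\psi=0$.

Let $s=(-\nabla f_j/f)_j$, which is in $L^2(F)$ by (C2). Its conditional expectation given $X_1$ modulo $2L(\theta)$ is $\tilde s$. Each $\bar f_j$ is even about every center, so the coordinates of $\tilde s$ lie in $\mathcal O$. Thus $\tilde s$ is the projection of $s$ on $\mathcal O$. Integration by parts gives

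$$d_z=E[\sin\ell_z(X_1;\beta)\,s(X_1)]=E[\sin\ell_z(X_1;\beta)\,\tilde s(X_1)].$$

Since the $d_z$ span, $\mathcal I$ is nonsingular. By density and (5.6), $\mathcal I_n\to\mathcal I$. Also $E\zeta_n\tilde s^{\mathsf T}=I$, so

$$E|\zeta_n-\mathcal I^{-1}\tilde s|^2\le\operatorname{tr}\mathcal I_n^{-1}-\operatorname{tr}\mathcal I^{-1}\to0.$$

Together with (5.7), this proves (5.3). □

REMARK. The lattice is estimated however much the components overlap. The condition $b<\lambda/2$ serves only to tell which lattice point is $\theta_0$.

**6. Information bounds.** We now allow any number of components. Under (C2), consider the paths of mixtures with component densities

$$f_{j,\tau}(x)=\{1+\tau u_j(x-\tau h_j)\}f_j(x-\tau h_j).\tag{6.1}$$

Here $u_j$ is bounded and even about $\theta_j$, and $\sum_j\int u_jf_j=0$. The components remain symmetric, with centers $\theta_j+\tau h_j$.

PROPOSITION 6.1. *Assume* (C2).

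(a) *If* (1.1) *is simplicial, then $\mathcal I$ is the efficient information for $\theta$ along the paths* (6.1). *An estimator with the expansion* (5.3) *is regular and efficient.*

(b) *Let $m>p$. For almost every configuration of centers the efficient information is zero, whatever the weights and shapes. For every $R>0$ there is then a path* (6.1) *along which every estimator $T_n$ satisfies*

$$\liminf_{n\to\infty}\ \max_{\tau\in\{0,\,2R/\sqrt n\}}P_\tau\{\sqrt n\,|T_n-\theta_0-\tau h_0|\ge R\}\ge1/3.$$

PROOF. The joint law of an observation and its component label is differentiable in quadratic mean along (6.1). The law of the observation inherits this property, with the conditional expectation of the joint score as its score [van der Vaart (1998), Section 25.5]. That score is

$$h^{\mathsf T}s+\sum_ju_jf_j/f,\qquad s=(-\nabla f_j/f)_j.$$

A function $\psi\in L^2(F)$ is orthogonal to all the nuisance scores $\sum u_jf_j/f$ exactly when its even parts about the $\theta_j$ all equal one constant almost everywhere. That constant is $E\psi$. So, among functions of mean zero, the orthogonal complement of the nuisance scores is the space $\mathcal O$ of functions odd about every center.

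In case (a), the projection of $s$ on $\mathcal O$ is $\tilde s$, as shown above. Hence $\mathcal I^{-1}\tilde s$ is the efficient influence function. An estimator that is asymptotically linear with the efficient influence function is regular and attains the bound of the convolution theorem [van der Vaart (1998), Section 25.3].

In case (b), Kronecker's theorem shows that the differences $\theta_j-\theta_0$ generate a dense subgroup of $\mathbb R^p$ for almost every configuration. A member of $\mathcal O$ is then invariant under a dense group of translations. It is therefore constant and, being odd, zero.

Thus the nuisance scores are dense among functions of mean zero. There are consequently paths with $|h_0|=1$ whose score has arbitrarily small norm. We choose one for which the laws of the sample at $\tau=0$ and $\tau=2R/\sqrt n$ are eventually within total variation distance $1/3$. The open balls of radius $R/\sqrt n$ about the two values of $\theta_0$ are disjoint, so the two error probabilities sum to at least $2/3$. □

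REMARK. A general path (6.1) preserves symmetry but need not preserve positivity of the $g_j$. Suppose that (C1) holds and that $g_j(t+a)/g_j(t)$ is bounded in $t$ for each $a$, as it is for Student distributions. We may restrict the $u_j$ to cosine polynomials, which are dense among even functions. The paths then satisfy (C1) and (C2) for small $\tau$. At such mixtures both parts of Proposition 6.1 hold within the class of shapes used in Section 5.

**7. Comparisons.** Table 1 of Kim (1992) lists 24 mixtures of normal and Student distributions, with $\lambda=2$ or $4$. The asymptotic bias of the metrically trimmed mean there ranges from 0.03 to 0.40. All 24 satisfy (C1) and (C2). So the metrically trimmed mean, rounded to $\hat\Lambda$, is asymptotically normal about the true center in every one of them. By Proposition 5.1, the same correction applies with up to $p$ clusters in $\mathbb R^p$ to any estimator whose bias is below $\lambda/2$.

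Other ways of removing contamination bias use knowledge of the main component. Collins (1976) assumes that $F$ is exactly normal on a central interval. Diakonikolas, Iakovidis, Kane and Liu (2026) assume that the outliers are shifted draws from a known base distribution. Here every shape is unknown, and the clusters may have positive density everywhere.

The price is that the clusters must be symmetric and, for estimation, their number must be known. Proposition 5.1 is a limit theorem at a fixed $F$, and $\mathcal I$ can be very small when the centers are close. We make no claim about small samples or about the cost of computing $\hat\eta$.

## REFERENCES

ALLMAN, E. S., MATIAS, C. and RHODES, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* **37** 3099–3132.

BORDES, L., MOTTELET, S. and VANDEKERKHOVE, P. (2006). Semiparametric estimation of a two-component mixture model. *Ann. Statist.* **34** 1204–1232.

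BUTUCEA, C. and VANDEKERKHOVE, P. (2014). Semiparametric mixtures of symmetric distributions. *Scand. J. Statist.* **41** 227–239.

CARRASCO, M. and FLORENS, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory* **16** 797–834.

COLLINS, J. R. (1976). Robust estimation of a location parameter in the presence of asymmetry. *Ann. Statist.* **4** 68–85.

DIAKONIKOLAS, I., IAKOVIDIS, G., KANE, D. M. and LIU, S. (2026). Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.

EDMONDS, J. and FULKERSON, D. R. (1965). Transversals and matroid partition. *J. Res. Nat. Bur. Standards* **69B** 147–153.

HAJÓS, G. (1942). Über einfache und mehrfache Bedeckung des $n$-dimensionalen Raumes mit einem Würfelgitter. *Math. Z.* **47** 427–467.

HALL, P. and ZHOU, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. *Ann. Statist.* **31** 201–224.

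HOHMANN, D. and HOLZMANN, H. (2013). Semiparametric location mixtures with distinct components. *Statistics* **47** 348–362.

HUNTER, D. R., WANG, S. and HETTMANSPERGER, T. P. (2007). Inference for mixtures of symmetric distributions. *Ann. Statist.* **35** 224–251.

JAEGER, F. (1979). Flows and generalized coloring theorems in graphs. *J. Combin. Theory Ser. B* **26** 205–216.

KIM, S.-J. (1992). The metrically trimmed mean as a robust estimator of location. *Ann. Statist.* **20** 1534–1547.

MA, Y. and YAO, W. (2015). Flexible estimation of a semiparametric two-component mixture model with one parametric component. *Electron. J. Stat.* **9** 444–474.

MASUDA, M. and PANOV, T. E. (2008). Semifree circle actions, Bott towers and quasitoric manifolds. *Sb. Math.* **199** 1201–1223.

NEWEY, W. K. (1988). Adaptive estimation of regression models via moment restrictions. *J. Econometrics* **38** 301–339.

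VAN DER VAART, A. W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press.

XIANG, S., YAO, W. and YANG, G. (2019). An overview of semiparametric extensions of finite mixture models. *Statist. Sci.* **34** 391–404.
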